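# Online Distributed Sensor Selection with Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network with limited power must repeatedly choose $k$ of its $n$ sensors while it learns which ones are useful. For monotone submodular utilities, the Distributed Online Greedy algorithm (DOG) of Golovin, Faulkner and Krause has $(1-1/e)$-regret $O(k\sqrt{nT\log n})$ after $T$ rounds. We present *Shared-weight Online Greedy* (SOG), which uses the same feedback and has regret

$$O\Big(\min\Big\{T,\ \sqrt{nTL},\ nL\min\{k,n/k\}\Big\}\Big),\qquad L=\ln(en/k),$$

even against an adaptive adversary. The factor $k$ disappears from the square-root bound, and the total regret stays bounded as $T\to\infty$. Each sensor keeps a single weight, and a round costs $O(k)$ expected messages in both the broadcast and the star network model. For $k\le n^{1/9}$ we prove a matching lower bound at every horizon, which applies even to centralized algorithms with unlimited computation. Against an oblivious adversary, a centralized variant removes the factor $L$.

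## 1 Introduction

Querying a sensor costs energy, and the value of its reading depends on which other sensors are queried. When this value is unknown and changes over time, the network must learn it from the few readings it takes, preferably without any node keeping a record of all the others.

Golovin, Faulkner and Krause [7] addressed this problem for submodular utilities by distributing the online greedy algorithm of Streeter and Golovin [13]. Their main theorem [7, Theorem 3] gives regret $O(k\sqrt{nT\log n})$ with $O(k)$ broadcasts per round. Two recent centralized algorithms [9, 11] improve this regret bound in some ranges. They observe only the value of the selected set, so they also apply in the setting of [7], where the value of every prefix of the selection is observed. The table compares these bounds with ours. Throughout,

$$L=\ln(en/k),\qquad s=\min\{k,\ n/k\}.$$

| Algorithm | Feedback | Adversary | Distributed | Order of $(1-1/e)$-regret |
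|---|---|---|---|---|
| DOG [7] | prefixes | oblivious | yes | $k\sqrt{nT\log n}$ |
| Nikolaou, Terzi [9] | final set | oblivious | no | $k\sqrt{nT\log(n/k)}$ |
| Quinn, Aggarwal [11] | final set | oblivious | no | $\min\{(k(n-k))^{1/3}T^{2/3},\ (n-k)k^3\}$ |
| **Theorem 3** | prefixes | adaptive | yes | $\min\{T,\ \sqrt{nTL},\ nsL\}$ |
| **Theorem 4** | prefixes | oblivious | no | $\min\{T,\ \sqrt{nT},\ ns\}$ |

**One bandit in place of $k$.** DOG trains a separate bandit algorithm for each of its $k$ stages, and each of them learns about all $n$ sensors from one observation per round. Following Ross et al. [12], we draw all stages from one distribution and discount the early stages. The marginal gains of a round sum to at most one, and a sensor has a nonzero gain at most once per round. We use these two facts to show that learning the shared distribution costs no more than a single $n$-armed bandit problem.

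**Regret that stops growing.** Our sampling rule has approximation factor $1-1/e+\Omega(1/s)$. Learning loses a $2\gamma$ fraction of the optimum plus an additive $O(nL/\gamma)$, where $\gamma$ is the exploration rate. For $\gamma$ of order $1/s$, the surplus over $1-1/e$ pays for the first loss, and only the additive term remains. Quinn and Aggarwal [11] obtained their horizon-free bound from such a surplus. With prefix feedback, we reduce the dependence on $k$ from cubic to linear.

**Communication models.** We use the two models of [7]. In the *broadcast* model, one message reaches every sensor. In the *star network* model, each message travels between one sensor and a base station. For the star network, [7] uses $O(k\log n)$ messages per round, or $O(k)$ messages if it may select more than $k$ sensors. We use $O(k)$ messages and never exceed the budget.

**Main contributions.**

- SOG, with the regret bound above against adaptive adversaries, in expectation and with high probability (Theorem 3).
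- A variant without logarithmic factors for oblivious adversaries (Theorem 4). For $k<n$, its bound is never of larger order than any earlier bound in the table.
- Implementations of SOG with $O(k)$ expected messages per round and one weight per sensor, in both communication models (Theorems 5 and 6).
- A lower bound (Theorem 7). For $k\le n^{1/9}$, it shows that the minimax regret against adaptive adversaries is $\Theta(\min\{T,\sqrt{nT\log n},nk\log n\})$.

We do not improve [9, 11] in their own, weaker feedback model, and our lower bound does not cover oblivious adversaries.

## 2 The Sensor Selection Problem

### 2.1 The Offline Problem

Let $V$ be a set of $n$ sensors, and let $1\le k\le n$. For a utility $f:2^V\to[0,1]$, write $\Delta(v\mid A)=f(A\cup\{v\})-f(A)$. We assume that $f$ is *monotone*, so that $\Delta(v\mid A)\ge0$, and *submodular*, so that $\Delta(v\mid A)$ does not increase as $A$ grows. These properties imply

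$$\sum_{v\in O}\Delta(v\mid A)\ \ge\ f(O)-f(A)\qquad\text{for all }A,O\subseteq V. \tag{2.1}$$

Greedy selection of $k$ sensors achieves a $1-1/e$ fraction of the optimum [8], and achieving any larger constant fraction is NP-hard [5].

### 2.2 The Online Problem

In round $t$, an adversary fixes a hidden monotone submodular function $f_t:2^V\to[0,1]$. The algorithm then selects a set $S_t$ of at most $k$ sensors, one at a time. It observes the value of $f_t$ on each prefix of its selection, including the empty prefix. This *prefix feedback* is what DOG uses.

An *oblivious* adversary fixes all the functions in advance. An *adaptive* adversary may base $f_t$ on everything that happened before round $t$. Define

$$\mathrm{OPT}_T=\max_{|O|\le k}\sum_{t=1}^Tf_t(O),\qquad \mathrm{ALG}_T=\sum_{t=1}^Tf_t(S_t),\qquad R_T=(1-1/e)\,\mathrm{OPT}_T-\mathrm{ALG}_T.$$

By monotonicity, the maximum is attained with $|O|=k$. For an oblivious adversary, $\mathbb E R_T$ is the $(1-1/e)$-regret of [7]. For an adaptive adversary, the best set is chosen after the run, so the maximum lies inside the expectation. We write $\mathbb E_t$ for expectation conditioned on $f_t$ and on all earlier rounds.

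## 3 Centralized Algorithm with Shared Weights

We first show how to select sensors from a given distribution, and then how to learn that distribution. All proofs are in the appendices. We have not optimized constants.

### 3.1 Selecting Multiple Sensors from One Distribution

Independent draws sometimes repeat a sensor, and a repeat uses none of the budget. We can therefore afford slightly more than $k$ draws. Set

$$r=\Big\lfloor\frac{k(k-1)}{60n}\Big\rfloor,\qquad K=k+r,\qquad \mu=\frac{2r+1}{16k},\qquad a_j=\Big(1-\frac1k\Big)^{K-j}\quad(0\le j\le K),$$

with $0^0=1$. Since $\max\{1,k^2/(120n)\}\le 2r+1\le k$, we have

$$\max\Big\{\frac1{16k},\ \frac{k}{1920\,n}\Big\}\le\mu\le\frac1{16},\qquad\text{so that}\qquad \frac1\mu=O(s). \tag{3.1}$$

In the star network, the supply of draws will occasionally run out. We model this by a random limit $Z$ on the number of draws. Given the past and $f_t$, we require that $Z$ be independent of the draws and satisfy

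$$\Pr[Z<K]\le \frac1{16k}. \tag{3.2}$$

Outside Section 5, take $Z=\infty$.

> **The Selection Protocol**$(p_t)$
>
> 1. Start with $A_0=\emptyset$, and give every sensor the credit $y_t(v)=0$.
> 2. For $j=1,2,\dots,\min\{K,Z\}$:
>    - Draw $v_j\sim p_t$ independently, and set $A_j=A_{j-1}\cup\{v_j\}$.
>    - Add $a_j\,(f_t(A_j)-f_t(A_{j-1}))$ to $y_t(v_j)$.
>    - If $|A_j|=k$, leave the loop.
> 3. Let $S_t$ be the last set formed.

Define

$$Y_t=\sum_v y_t(v),\qquad U_t=f_t(S_t)-Y_t,\qquad g_t(v)=\frac{\mathbb E_t\,y_t(v)}{p_t(v)}.$$

The reward $f_t(S_t)$ thus splits into a credited part $Y_t$ and an uncredited part $U_t$, both in $[0,1]$.

**Lemma 1.** *If $p_t$ has full support, then every set $O$ of $k$ sensors satisfies*

$$\frac1k\sum_{v\in O}g_t(v)+\mathbb E_tU_t\ \ge\ \Big(1-\frac1e+\mu\Big)f_t(O).$$

The telescoping argument behind this lemma is due to Ross et al. [12]. The extra draws and the stopping rule add the part of $\mu$ that is of order $k/n$.

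### 3.2 The Shared-weight Online Greedy Algorithm

By Lemma 1, it suffices to make the total credit almost as large as $\sum_t g_t(v)$ for an average member $v$ of the best set. We use EXP3 [2] with the logarithmic gain estimate of Audibert and Bubeck [1].

> **Algorithm SOG**$(\gamma)$, for $0<\gamma\le1/4$
>
> Set $\eta=\gamma/(2n)$ and $w_1(v)=1$ for all $v$. In round $t$:
>
> 1. Let $W_t=\sum_vw_t(v)$ and $p_t(v)=(1-\gamma)\,w_t(v)/W_t+\gamma/n$.
> 2. Run the Selection Protocol$(p_t)$.
> 3. Set $w_{t+1}(v)=w_t(v)\big/\big(1-\eta\,y_t(v)/p_t(v)\big)$.

The denominator in step 3 is at least $1/2$. Weights never decrease, and only the weights of selected sensors change.

**Lemma 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta/2$, for all $T$ and all sets $O$ of $k$ sensors,*

$$\frac1k\sum_{v\in O}\sum_{t=1}^Tg_t(v)\ \le\ \frac1{1-2\gamma}\sum_{t=1}^TY_t+\frac{2n}\gamma\Big(2\ln\frac nk+\ln\frac2\delta\Big).$$

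The two lemmas lead to our main result.

**Theorem 3.** *Fix any adaptive adversary and any $\delta\in(0,1)$. With probability at least $1-\delta$, SOG$(\gamma)$ satisfies, for all $T$ simultaneously,*

$$\mathrm{ALG}_T\ \ge\ \Big(1-\frac1e+\mu-2\gamma\Big)\mathrm{OPT}_T-\frac{4n}{\gamma}\ln\frac{2n}{k\delta}. \tag{3.3}$$

*In particular:*

1. *With $\gamma=\mu/2$, which does not depend on the horizon, every $T$ satisfies $\mathbb ER_T\le(8n/\mu)\ln(2en/k)=O(nsL)$.*
2. *With $\gamma=\min\{1/4,\max\{\mu/2,\sqrt{nL/T}\}\}$,*

$$\mathbb ER_T=O\big(\min\{T,\ \sqrt{nTL},\ nsL\}\big).$$

For example, the average regret falls below $\varepsilon$ after $O(nL/\varepsilon^2)$ rounds. The bound for DOG needs on the order of $k^2n\log n/\varepsilon^2$ rounds.

### 3.3 Removing the Logarithm for Oblivious Adversaries

The Selection Protocol can also be paired with the polynomial weights of [1]. Keep scores $X_t(v)=\sum_{t'<t}y_{t'}(v)/p_{t'}(v)$, and use

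$$p_t(v)=(1-\gamma)q_t(v)+\frac\gamma n,\qquad q_t(v)=\frac{n}{\gamma^2(\lambda_t-X_t(v))^2}.$$

Here $\lambda_t>\max_vX_t(v)$ is the unique number for which $\sum_vq_t(v)=1$. Computing it involves all $n$ scores, so we regard this variant as centralized.

**Theorem 4.** *For $0<\gamma\le1/4$ and any oblivious adversary, this variant satisfies*

$$\mathbb E\,\mathrm{ALG}_T\ \ge\ \Big(1-\frac1e+\mu-3\gamma\Big)\mathrm{OPT}_T-\frac{2n}\gamma.$$

*With $\gamma=\mu/3$, every $T$ satisfies $\mathbb ER_T\le 6n/\mu\le96nk$. With $\gamma=\min\{1/4,\max\{\mu/3,\sqrt{n/T}\}\}$,*

$$\mathbb ER_T=O\big(\min\{T,\ \sqrt{nT},\ ns\}\big).$$

## 4 Distributed Algorithm in the Broadcast Model

We adopt the assumptions of [7]. Sensors have synchronized clocks and ordered identifiers. A selected sensor can compute its marginal gain from the broadcasts of the sensors selected before it in the round.

Each sensor stores its own weight and a copy of $W_t$, so it knows $p_t(v)$. Each draw is made by the Poisson sampling protocol of [7].

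> **One draw in the broadcast model**
>
> 1. Every sensor samples $P_v\sim\mathrm{Poisson}(p_t(v))$ and broadcasts the result if it is positive. If all sensors are silent, this step is repeated.
> 2. The broadcaster with the smallest identifier picks a sensor with probability proportional to $P_v$ and announces it.
> 3. If that sensor is new to the round, it broadcasts its reading and the amount by which its weight will increase.

Sensors accumulate the announced increases and apply them when the round ends.

**Theorem 5.** *In the broadcast model, SOG has the guarantees of Theorem 3 and uses at most $4k$ broadcasts per round in expectation. Apart from the readings of the current round, each sensor stores $O(1)$ numbers.*

By comparison, a sensor running DOG stores $k$ weights and $k$ normalizers.

## 5 The Star Network Model

Now the base station evaluates the utilities and holds $W_t$. It cannot afford to tell every sensor when $W_t$ changes. As in the lazy renormalization of [7], each sensor therefore uses an outdated value $\widetilde W_v\le W_t$, initially $n$. It volunteers too often, and the base station corrects for this.

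We make two changes to that scheme. First, a single batch of bids supplies all the draws of a round, and (3.2) lets us tolerate a short batch without resampling. Second, the base station refreshes one sensor per round in cyclic order, which keeps every $\widetilde W_v$ within a constant factor of $W_t$. Number the sensors $0,\dots,n-1$.

> **One round in the star network**
>
> 1. Sensor $v$ computes $\tilde p(v)=(1-\gamma)w_t(v)/\widetilde W_v+\gamma/n$. It samples a Poisson process of rate $\tilde p(v)$ on $[0,20k]$, and for each point $x$ it sends the bid $(x,v,w_t(v),\widetilde W_v)$.
> 2. The base station accepts each bid independently with probability $p_t(v)/\tilde p(v)$. It retains only the $K$ accepted bids with the smallest $x$, or all of them if there are fewer.
> 3. It runs the Selection Protocol with these bids as the draws, in increasing order of $x$. It requests a reading from each selected sensor.
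> 4. It sends the selected sensors their new weights, and sends $W_{t+1}$ to sensor $t\bmod n$.

**Theorem 6.** *In the star network model, SOG has the guarantees of Theorem 3, selects at most $k$ sensors per round, and uses at most $32k$ messages per round in expectation. Each sensor stores $O(1)$ numbers. The base station stores $O(k)$ numbers and at most $k$ readings.*

## 6 A Lower Bound for Adaptive Adversaries

A *detection function* has the form $f(S)=\mathbf 1[S\cap H\ne\emptyset]$, where $H$ is the set of sensors that would detect the round's event. These simple submodular functions already force the regret of Theorem 3.

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge Ck$, $T\ge1$ and $\sigma=\min\{k,(n/k)^{1/8}\}$. For every algorithm with prefix feedback, some adaptive adversary that uses only detection functions forces*

$$\mathbb ER_T\ \ge\ c\,\min\{T,\ \sqrt{nTL},\ n\sigma L\}.$$

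Whenever $n\ge Ck$, SOG is therefore optimal up to a constant factor for all $T\le n\sigma^2L$. If $k\le n^{1/9}$, then $\sigma=s=k$, and no restriction on $T$ is needed.

**Corollary 8.** *For all sufficiently large $n$, all $k\le n^{1/9}$ and all $T$, the minimax expected $(1-1/e)$-regret with prefix feedback against adaptive adversaries is*

$$\Theta\big(\min\{T,\ \sqrt{nT\log n},\ nk\log n\}\big).$$

*It is attained with $O(k)$ expected messages per round in both communication models.*

For fixed $k$ and long horizons, the minimax regret is thus $\Theta(n\log n)$ against adaptive adversaries, while Theorem 4 gives $O(n)$ against oblivious ones.

**Idea of the construction.** A lower bound on approximate regret must hold the algorithm strictly below a $1-1/e$ fraction of the optimum. In our instance, ordinary sensors detect events independently, and $k$ of them fall just short of that fraction. A few hidden sensors are slightly better individually, and their detections complement one another. The adversary makes a hidden sensor ordinary once it has been examined often. We show that the algorithm gains almost nothing from the hidden sensors, and that enough of them escape examination to form a good set in hindsight.

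## 7 Related Work

**Sensor selection.** The problem, both communication models, Poisson sampling and the use of outdated normalizers come from Golovin, Faulkner and Krause [7]. We do not treat their extension to observation-dependent activation.

**Online submodular optimization.** Streeter and Golovin [13] introduced online greedy selection with one learner per stage. Ross et al. [12] showed that one learner with geometric discounts suffices. They remarked that this learner could be EXP3, but derived explicit rates for full information. Nikolaou and Terzi [9] use the same discounts, and spend the gap between $1-(1-1/k)^k$ and $1-1/e$ on exploration. Quinn and Aggarwal [11] combine a surplus in the approximation factor with second moments that are bounded by rewards, as we do. Offline, factors above $1-1/e$ for large $k/n$ are known from Feldman, Naor and Schwartz [6].

For restricted utilities, Pasteris et al. [10] obtain regret $\tilde O(\sqrt{knT})$ for sum-max functions, observing only the final value. Vial et al. [15] obtain $\tilde O(\sqrt{nT})$ for stochastic cascading bandits, which correspond to independent detections.

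**Bandit algorithms and lower bounds.** The multiplicative form of Lemma 2 goes back to Auer et al. [2], and both of our update rules adapt those of [1]. Tajdini, Jain and Jamieson [14] prove lower bounds for submodular bandits against a greedy benchmark, which differs from a fixed fraction of the optimum. Bacchiocchi, Cesari and Colomboni [3] show that adaptive adversaries force an extra logarithm in the ordinary high-probability regret of multiarmed bandits. Theorem 7 exhibits the same effect for approximate regret.

## 8 Conclusions

Sharing one set of weights among all greedy stages removes the factor $k$ from the square-root regret bound of DOG and caps the total regret at $O(nsL)$. It also reduces sensor memory and star network communication. Against adaptive adversaries, the regret is optimal at every horizon when $k\le n^{1/9}$.

Two questions remain open. For larger $k$, our bounds place the long-run regret only between $n\sigma L$ and $nsL$, up to constants. For oblivious adversaries, we do not know whether Theorem 4 is tight.

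## Appendix A: Results in the Centralized Setting

We use two standard inequalities.

- **Ville's inequality.** A nonnegative supermartingale that starts at $M$ ever reaches $M/\delta$ with probability at most $\delta$.
- **The Efron–Stein inequality** [4, Theorem 3.1]. Let $\nu$ be a square-integrable function of independent variables, and let $\nu_i$ be a square-integrable function of all of them except the $i$th. Then $\operatorname{Var}\nu\le\sum_i\mathbb E(\nu-\nu_i)^2$.

**Proof of Lemma 1.** Condition on the past and on $f_t$, and drop the index $t$. Imagine that all $K$ draws are made. Let $\tau_0$ be the first $j$ with $|A_j|=k$, or $K$ if there is no such $j$. The protocol uses $\tau=\min\{\tau_0,Z\}$ draws.

*Telescoping.* The draw $v_j$ is independent of the pair $(A_{j-1},\mathbf 1[j\le\tau])$. Hence

$$g(v)=\mathbb E\sum_{j\le\tau}a_j\Delta(v\mid A_{j-1}).$$

Put $d_j=f(O)-f(A_j)$, so that $Y=\sum_{j\le\tau}a_j(d_{j-1}-d_j)$. By (2.1) and the identity $a_j(1-1/k)=a_{j-1}$,

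$$\frac1k\sum_{v\in O}g(v)-\mathbb EY\ \ge\ \mathbb E\sum_{j\le\tau}(a_jd_j-a_{j-1}d_{j-1})=\mathbb E[a_\tau d_\tau]-a_0d_0\ \ge\ (\mathbb Ea_\tau-a_0)f(O)-\mathbb Ef(S).$$

The last step uses $f\ge0$ and $a_\tau\le1$. It remains to prove that $a_0\le1/e-2\mu$ and $\mathbb Ea_\tau\ge1-\mu$.

*The bound on $a_0$.* Let $z=(r+1/2)/k=8\mu\le1/2$. We have $(1-1/k)^k\le e^{-1-1/(2k)}$ and $(1-1/k)^r\le e^{-r/k}$. Therefore

$$a_0\le e^{-1-z}\le e^{-1}(1-3z/4)\le 1/e-z/4=1/e-2\mu.$$

*The bound on $\mathbb Ea_\tau$.* We claim that $\Pr[\tau_0<K]\le1/8$. Since $\tau_0\ge k$, this is trivial when $r=0$, so assume $r\ge1$. Let $\nu=k-|A_k|$ count the repeats among the first $k$ draws. If $\tau_0<K$, then $\nu\le\tau_0-k<r$.

By convexity and the Bonferroni inequality,

$$\mathbb E|A_k|=\sum_v\big(1-(1-p(v))^k\big)\le n\big(1-(1-1/n)^k\big)\le k-\binom k2\frac1n+\binom k3\frac1{n^2}.$$

As $k\le n$, this gives $\mathbb E\nu\ge k(k-1)/(3n)\ge20r$.

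Let $\nu_i$ count the repeats after the $i$th draw is deleted. Then $\nu-\nu_i$ equals one if $v_i$ also occurs at another position, and zero otherwise. There are at most $2\nu$ such positions $i$, so $\operatorname{Var}\nu\le2\,\mathbb E\nu$. Chebyshev's inequality now proves the claim:

$$\Pr[\nu<r]\le\frac{2\,\mathbb E\nu}{(0.95\,\mathbb E\nu)^2}\le\frac{2}{0.95^2\cdot20}<\frac18.$$

Finally, $1-a_{\tau_0}\le(K-\tau_0)/k\le r/k$. Together with (3.2), this gives

$$\mathbb E[1-a_\tau]\le\frac rk\Pr[\tau_0<K]+\Pr[Z<K]\le\frac r{8k}+\frac1{16k}=\mu.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $x_t(v)=\eta y_t(v)/p_t(v)\in[0,1/2]$. Since $w_t(v)/W_t\le p_t(v)/(1-\gamma)$,

$$\ln\frac{W_{t+1}}{W_t}\le\sum_v\frac{w_t(v)}{W_t}\cdot\frac{x_t(v)}{1-x_t(v)}\le\frac\eta{1-\gamma}\sum_v\frac{y_t(v)}{1-x_t(v)}. \tag{A.1}$$

For $y\in[0,1]$ and $x\in[0,1/2]$, we have $y/(1-x)\le y+2x\le y+2\ln\frac1{1-x}$. Also $1/(1-x_t(v))=w_{t+1}(v)/w_t(v)$. Summing (A.1) over $t$ and applying Jensen's inequality, we get

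$$(1-\gamma)\ln\frac{W_{T+1}}n\le\eta\sum_{t\le T}Y_t+2\eta\sum_v\ln w_{T+1}(v)\le\eta\sum_{t\le T}Y_t+\gamma\ln\frac{W_{T+1}}n.$$

So on every run,

$$\ln\frac{W_{T+1}}n\le\frac{\eta}{1-2\gamma}\sum_{t\le T}Y_t. \tag{A.2}$$

Next define $M_t(v)=\exp\big(\eta\sum_{t'<t}g_{t'}(v)\big)/w_t(v)$. The update rule gives

$$\mathbb E_tM_{t+1}(v)=M_t(v)\,e^{\eta g_t(v)}\big(1-\eta g_t(v)\big)\le M_t(v).$$

Thus $\sum_vM_t(v)$ is a nonnegative supermartingale that starts at $n$. With probability at least $1-\delta/2$, it never exceeds $2n/\delta$. On this event, Jensen's inequality gives, for every $T$ and every $O$ of size $k$,

$$\frac\eta k\sum_{v\in O}\sum_{t\le T}g_t(v)=\frac1k\sum_{v\in O}\big(\ln w_{T+1}(v)+\ln M_{T+1}(v)\big)\le\ln\frac{W_{T+1}}k+\ln\frac{2n}{k\delta}.$$

Substitute (A.2) and divide by $\eta$. $\blacksquare$

**Proof of Theorem 3.** Since $U_t\in[0,1]$, convexity gives

$$\mathbb E_t(1-2\gamma)^{U_t}\le1-2\gamma\,\mathbb E_tU_t\le e^{-2\gamma\mathbb E_tU_t}.$$

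Apply Ville's inequality to $\prod_{t\le T}(1-2\gamma)^{U_t}e^{2\gamma\mathbb E_tU_t}$, and use $-\ln(1-2\gamma)\le2\gamma/(1-2\gamma)$. With probability at least $1-\delta/2$, for all $T$,

$$\sum_{t\le T}\mathbb E_tU_t\le\frac1{1-2\gamma}\sum_{t\le T}U_t+\frac1{2\gamma}\ln\frac2\delta. \tag{A.3}$$

Suppose that (A.3) and the conclusion of Lemma 2 both hold. Lemmas 1 and 2 cover all sets $O$ at once, so we may use the best set in hindsight. Summing Lemma 1 over $t$ and recalling that $Y_t+U_t=f_t(S_t)$, we obtain

$$\Big(1-\frac1e+\mu\Big)\mathrm{OPT}_T\le\frac{\mathrm{ALG}_T}{1-2\gamma}+\frac{4n}\gamma\ln\frac{2n}{k\delta}.$$

Multiplying by $1-2\gamma$ proves (3.3). Integrating the tail bound gives

$$\mathbb ER_T\le\max\{2\gamma-\mu,0\}\,T+\frac{4n}\gamma\ln\frac{2en}k.$$

Part 1 follows from (3.1). For part 2, note that $\ln(2en/k)\le 2L$, and consider three cases.

- If $\sqrt{nL/T}\ge1/4$, then $R_T\le T\le16nL$.
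- If $\mu/2\le\sqrt{nL/T}<1/4$, then $\mathbb ER_T\le10\sqrt{nTL}\le20nL/\mu$.
- If $\sqrt{nL/T}<\mu/2$, then $\mathbb ER_T\le16nL/\mu\le8\sqrt{nTL}$.

In each case, the claim follows from (3.1) and $R_T\le T$. $\blacksquare$

**Proof of Theorem 4.** Define the potential

$$\Phi(X)=\min_{\lambda>\max_vX(v)}\Big\{\lambda+\frac n{\gamma^2}\sum_v\frac1{\lambda-X(v)}\Big\}.$$

Then $\Phi(0)=2n/\gamma$ and $\Phi(X)\ge\max_vX(v)$. For $X=X_t$, the minimizer is $\lambda_t$.

Fix a round, and abbreviate $y_t(v),p_t(v),q_t(v)$ to $y_v,p_v,q_v$. Put

$$z_v=\frac{y_v}{p_v},\qquad u_v=\frac{z_v}{\lambda_t-X_t(v)}=\gamma z_v\sqrt{q_v/n}.$$

The AM–GM inequality gives $p_v\ge2\sqrt{\gamma(1-\gamma)q_v/n}$, and hence $u_v\le1/2$. It also gives $2u_v\le\gamma z_v(q_v+1/n)$.

Because $u_v\le1/2$, the value $\lambda_t$ is still admissible in $\Phi(X_{t+1})$. Using $q_vz_v\le y_v/(1-\gamma)$ and $y_v\le1$, we get

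$$\Phi(X_{t+1})-\Phi(X_t)\le\sum_v\frac{q_vz_v}{1-u_v}\le\frac1{1-\gamma}\sum_v(y_v+2u_v)\le\frac{Y_t}{(1-\gamma)^2}+\frac{\gamma}{(1-\gamma)n}\sum_vz_v.$$

Let $X^*=\max_vX_{T+1}(v)$. Summing over rounds gives

$$X^*\le\frac{2n}\gamma+\frac{\sum_tY_t}{(1-\gamma)^2}+\frac{\gamma X^*}{1-\gamma},\qquad\text{and so}\qquad(1-3\gamma)X^*\le\sum_tY_t+\frac{2n}\gamma.$$

The adversary is oblivious, so the best set $O$ is fixed. Since $\mathbb EX_{T+1}(v)=\mathbb E\sum_tg_t(v)$, Lemma 1 gives

$$\mathbb EX^*\ge(1-1/e+\mu)\,\mathrm{OPT}_T-\mathbb E\sum_tU_t.$$

The last two displays and $U_t\ge0$ prove the first claim. The regret bounds follow from (3.1) and the same three cases as in Theorem 3. $\blacksquare$

## Appendix B: Results in the Broadcast and Star Network Models

**Proof of Theorem 5.** The sum $P=\sum_vP_v$ is Poisson with mean one. Given $P$, the vector $(P_v)$ is multinomial with probabilities $p_t$. The announced sensor therefore has distribution $p_t$, and the network simulates SOG with $Z=\infty$.

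One draw costs at most $\mathbb E[P\mid P\ge1]+2=e/(e-1)+2<3.6$ broadcasts in expectation. There are at most $K\le61k/60$ draws, so the total is at most $4k$. A sensor stores its weight, $W_t$, the pending increases of these two numbers, the counters $j$ and $|A_j|$, and whether it has been selected. $\blacksquare$

**Proof of Theorem 6.** Weights never decrease, so $\tilde p(v)\ge p_t(v)$ and the acceptance probabilities are valid. After thinning, the accepted bids of the sensors form independent Poisson processes with rates $p_t(v)$. Their union is a process of rate one. Its labels are independent draws from $p_t$, and they are independent of the number of points $Z\sim\mathrm{Poisson}(20k)$.

Since $K\le2k$, Chebyshev's inequality gives

$$\Pr[Z<K]\le\frac{20k}{(18k)^2}<\frac1{16k}.$$

Thus (3.2) holds, and Theorem 3 applies.

By (A.1) and $Y_t\le1$, we have $\ln(W_{t+1}/W_t)\le2\eta/(1-\gamma)\le1/(3n)$. Every $\widetilde W_v$ is at most $n$ rounds old, so $\tilde p(v)\le e^{1/3}p_t(v)\le1.4\,p_t(v)$. The expected number of bids is therefore at most $28k$. Requests, readings and new weights add at most $3k$ messages, and the refresh adds one.

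The base station can process bids as they arrive while holding only the best $K$. A sensor can generate its points one at a time, and between rounds it keeps only its weight and $\widetilde W_v$. $\blacksquare$

## Appendix C: The Lower Bound

### C.1 The Adversary

Set

$$b=\lceil k/\sigma\rceil,\qquad\kappa=\lfloor k/b\rfloor,\qquad m=\lfloor n/b\rfloor,\qquad h=\max\{\kappa,2\}.$$

Since $1\le\sigma\le k$, these satisfy

$$\max\{1,\sigma/4\}\le\kappa\le\sigma,\qquad \kappa^8\le\lfloor n/k\rfloor\le m\le(n/k)^{9/8},\qquad n/2\le bm\le n.$$

Choosing $C$ large makes $m$ as large as we wish, and $\ln m=\Theta(L)$. All $o(\cdot)$ terms below refer to $m\to\infty$ and are uniform in the other parameters.

Let $\varepsilon_0=\min\{3/4,4/\kappa\}$, and fix $\varepsilon\in[\varepsilon_0,3/4]$. Then $1/\varepsilon=O(\kappa)=O(m^{1/8})$. Define

$$\theta_1=\frac1h,\qquad\theta_0=\frac{1-\varepsilon}h,\qquad\pi=\kappa m^{-0.98},\qquad N=\Big\lfloor\frac{h\ln m}{800\,\varepsilon^2}\Big\rfloor,\qquad T=T_\varepsilon=\Big\lceil\frac{bm\ln m}{10^5\varepsilon^2}\Big\rceil.$$

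For large $m$,

$$\frac1{4h}\le\theta_0<\theta_1\le\frac12,\qquad\pi\le\frac12,\qquad N\ge h,\qquad m\le\frac Tb\le\min\Big\{m^2,\frac{mN}{32h}\Big\}. \tag{C.1}$$

Take disjoint blocks $V_1,\dots,V_b$ of $m$ sensors each. Any remaining sensors never detect anything. Independently *mark* each sensor in a block with probability $\pi$, and give each marked sensor an independent uniform *color* in $\{1,\dots,\kappa\}$. We call the marks and colors the *labels*.

In round $t$, the adversary independently draws a uniform $I_t\in\{1,\dots,b\}$, a uniform $J_t\in\{1,\dots,h\}$, and bits $\xi_{t,v}\sim\mathrm{Bernoulli}(\theta_0)$. A sensor is *live* if it is marked and was read fewer than $N$ times in earlier rounds, where reads are defined below. The adversary plays the detection function of

$$H_t=\{v\in V_{I_t}:v\text{ is live and has color }J_t\}\ \cup\ \{v\in V_{I_t}:v\text{ is not live and }\xi_{t,v}=1\}.$$

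A sensor is *read* in round $t$ if it lies in $V_{I_t}$, it is selected, and no sensor selected before it in that round lies in $H_t$. The read is a *hit* if the sensor itself lies in $H_t$. A round contains at most one hit.

By conditioning on its private randomness, we may assume that the algorithm is deterministic. Within a round, it sees only zeros until a hit occurs. Its selections after the hit affect neither the reward nor the reads, and they reveal nothing. We may therefore assume that it commits to a list of at most $k$ distinct sensors at the start of each round.

The *transcript* records $I_t$, the list, and the outcomes of the reads in every round. It determines everything the algorithm sees. Let $N_v$ be the total number of reads of $v$. Call a block *intact* if, for every color, it contains a marked sensor of that color with $N_v<N$.

### C.2 Most Blocks Remain Intact

**Lemma 9.** *Each block fails to be intact with probability $o(\varepsilon)$.*

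**Proof.** Fix a block $V_i$, and let $F$ be the event that it is not intact.

*Step 1: passing to independent detections.* A *clash* is a round in which two or more live sensors of $V_i$ are read. Let $Q$ be the law of a modified process: whenever $I_t=i$, each live sensor of $V_i$ joins $H_t$ independently with probability $\theta_1$. All other rules stay the same.

In both processes, a single live sensor is a hit with probability $\theta_1$, independently of the bits $\xi_{t,v}$. So every combination of labels and transcript that contains no clash has the same probability in both. It follows that

$$\Pr[F]\le Q(F)+Q(\text{some clash occurs}).$$

For the rest of the proof we work under $Q$.

*Step 2: likelihood ratios.* We can generate the process by giving each $v\in V_i$ a tape of independent bits, whose $j$th bit is the outcome of the $j$th read of $v$. The first $N$ bits have mean $\theta_1$ if $v$ is marked, and mean $\theta_0$ otherwise. All later bits have mean $\theta_0$.

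For $j\le N$, let $\Lambda_v(j)$ be the likelihood ratio of the first $j$ bits, for $\theta_1$ against $\theta_0$. Put $\Lambda_v=\Lambda_v(\min\{N,N_v\})$. The likelihood of a transcript depends on the labels in $V_i$ only through the factor $\prod_{v\text{ marked}}\Lambda_v$. Given the transcript, these labels are therefore independent, the colors of marked sensors are uniform, and $v$ is marked with probability

$$\rho_v=\frac{\pi\Lambda_v}{1-\pi+\pi\Lambda_v}.$$

For $\theta\in\{\theta_0,\theta_1\}$, (C.1) gives $(\theta_1-\theta_0)^2/(\theta(1-\theta))\le8\varepsilon^2/h$. Hence the likelihood ratio of one bit has mean in $[1,1+8\varepsilon^2/h]$ when $v$ is marked. Its reciprocal has mean in the same interval whether or not $v$ is marked. Since $(1+8\varepsilon^2/h)^N\le m^{0.01}$, we obtain two facts.

- **(a)** Given that $v$ is marked, $\Lambda_v(j)$ is a submartingale whose final mean is at most $m^{0.01}$.
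- **(b)** Given any label of $v$, $1/\Lambda_v(j)$ is a submartingale whose final mean is at most $m^{0.01}$.

Once all randomness other than the tape of $v$ is fixed, $\min\{N,N_v\}$ is a stopping time for that tape. Optional stopping in (a), together with $\rho_v\le2\pi\Lambda_v$, gives

$$\mathbb E_Q\,\rho_v^2=\mathbb E_Q\big[\rho_v\mathbf 1[v\text{ is marked}]\big]\le2\pi^2m^{0.01}. \tag{C.2}$$

*Step 3: clashes are rare.* Let $B=\lceil16h\ln m\rceil$. Each read in $V_i$ is a hit with conditional probability at least $1/(4h)$. The probability that some round has more than $B$ reads in $V_i$ is thus at most $(T/b)e^{-B/(4h)}\le m^{-2}$.

In any other round, a clash requires two marked sensors $u,v$ that are each being read for at most the $N$th time. Given the transcript, two such sensors are both marked with probability $\rho_u\rho_v\le(\rho_u^2+\rho_v^2)/2$. Over all these rounds, each sensor occurs in at most $NB$ such pairs. By (C.2) and $N=O(\kappa^3\ln m)$,

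$$Q(\text{some clash occurs})\le m^{-2}+NB\pi^2m^{1.01}=O(\kappa^6m^{-0.95}\ln^2m).$$

This is $o(\varepsilon)$, because $1/\varepsilon=O(\kappa)$ and $\kappa^7\le m^{7/8}$.

*Step 4: every color survives.* Let $T_i$ count the rounds with $I_t=i$. By (C.1) and a Chernoff bound, $T_i\le2T/b\le mN/(16h)$ except with probability $e^{-\Omega(m)}$.

Suppose this bound holds and $V_i$ receives more than $mN/2$ reads. Then its first $\lfloor mN/2\rfloor$ reads contain at most $mN/(16h)$ hits. The outcomes of the reads dominate independent $\mathrm{Bernoulli}(1/(4h))$ trials, so this has probability $e^{-\Omega(mN/h)}\le e^{-\Omega(m)}$. Outside these two exceptional events, at least $m/2$ sensors of $V_i$ have $N_v<N$.

By (b) and Doob's maximal inequality, the event $\min_{j\le N}\Lambda_v(j)<m^{-0.01}/8$ has probability at most $1/8$. It depends only on the label and tape of $v$, so these events are independent across sensors. Except with probability $e^{-\Omega(m)}$, at most $m/4$ of them occur.

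So with probability $1-e^{-\Omega(m)}$, the transcript shows at least $m/4$ sensors with both $N_v<N$ and $\Lambda_v\ge m^{-0.01}/8$. Each of them has $\rho_v\ge\pi m^{-0.01}/8$. Given such a transcript, each is independently marked with any prescribed color with probability at least $m^{-0.99}/8$. A union bound over the colors gives

$$Q(F)\le e^{-\Omega(m)}+\kappa\exp(-m^{0.01}/32)=o(\varepsilon).\qquad\blacksquare$$

### C.3 Bounding the Regret

**Lemma 10.** *For large $m$, the adversary forces $\mathbb ER_T\ge\varepsilon T/24$ at the horizon $T=T_\varepsilon$.*

**Proof.** *The optimum.* From each intact block, take one marked sensor of each color with $N_v<N$. The resulting set $O$ has at most $b\kappa\le k$ sensors, and all of them are live throughout the run. We have $f_t(O)=1$ whenever $J_t\le\kappa$ and $V_{I_t}$ is intact.

The number $T_i$ of rounds with $I_t=i$ satisfies $\mathbb E|T_i-T/b|\le\sqrt{T/b}\le m^{-1/2}\,T/b$. By Lemma 9,

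$$\mathbb E\big[T_i\,\mathbf 1[V_i\text{ is not intact}]\big]\le\frac Tb\big(o(\varepsilon)+m^{-1/2}\big)=o(\varepsilon T/b).$$

Summing over the blocks gives

$$\mathbb E\,\mathrm{OPT}_T\ge T\kappa/h-o(\varepsilon T). \tag{C.3}$$

*The algorithm.* It earns a reward in round $t$ only if it reads a live sensor, or if its list contains some $v\in V_{I_t}$ with $\xi_{t,v}=1$. The expected total number of reads of live sensors is at most

$$N\pi bm=O(h\pi T)=O(\kappa^2m^{-0.98}T)=o(\varepsilon T).$$

Suppose the list has $k_i$ sensors in block $i$. The second event then has probability $\frac1b\sum_i(1-(1-\theta_0)^{k_i})$. Since $\sum_ik_i\le k<b(\kappa+1)$, concavity gives

$$\mathbb E\,\mathrm{ALG}_T\le T\big(1-(1-\theta_0)^{\kappa+1}\big)+o(\varepsilon T). \tag{C.4}$$

*The gap.* We claim that

$$(1-1/e)\frac\kappa h-\big(1-(1-\theta_0)^{\kappa+1}\big)\ge\frac\varepsilon{12}. \tag{C.5}$$

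If $\varepsilon=3/4$, the subtracted term is at most $(\kappa+1)\theta_0\le\kappa/(2h)$. As $\kappa/h\ge1/2$, the left side is at least $(1/2-1/e)/2>1/16$, as required.

If $\varepsilon<3/4$, then $\varepsilon\ge4/\kappa$ and $h=\kappa$. In this case

$$-(\kappa+1)\ln(1-\theta_0)\le\frac{(\kappa+1)(1-\varepsilon)}{\kappa-1}\le1-\varepsilon+\frac2\kappa\le1-\frac\varepsilon2.$$

The left side of (C.5) is then at least $e^{-1+\varepsilon/2}-e^{-1}\ge\varepsilon/(2e)$, which proves the claim.

Together, (C.3)–(C.5) give $\mathbb ER_T\ge\varepsilon T/12-o(\varepsilon T)$. $\blacksquare$

**Proof of Theorem 7.** Let $R^*(T)$ be the minimax value of $\mathbb ER_T$ against adaptive adversaries that use detection functions. It is nondecreasing in $T$, because the adversary can append rounds with $H_t=\emptyset$. It is also subadditive, because an algorithm can restart, and the optimum over two consecutive periods is at most the sum of their optima.

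As $\varepsilon$ ranges over $[\varepsilon_0,3/4]$, the horizon $T_\varepsilon$ takes every integer value between

$$T_-=T_{3/4}=\Theta(nL)\qquad\text{and}\qquad T_+=T_{\varepsilon_0}=\Theta(n\sigma^2L).$$

- For $T_-\le T\le T_+$, Lemma 10 and $\varepsilon^2T_\varepsilon\ge10^{-5}bm\ln m$ give $R^*(T)=\Omega(\sqrt{nTL})$.
- For $T>T_+$, monotonicity gives $R^*(T)\ge R^*(T_+)=\Omega(n\sigma L)$.
- For $T<T_-$, monotonicity and subadditivity give $R^*(T)\ge R^*(T_-)/\lceil T_-/T\rceil=\Omega(T)$.

These three cases prove the theorem. $\blacksquare$

Corollary 8 follows by combining Theorems 3, 5, 6 and 7.
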